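\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vh}{\bm{h}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}

\title{Note on the exact worst-case bias of variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest variational gap that is compatible with a given relative variance of the likelihood ratio and a given variance of its logarithm.
The result holds for every number $K$ of independent or negatively dependent importance samples, and one two-point distribution is the worst case for all $K$ at once.
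We deduce a closed-form bound of order $1/K$ with the optimal leading constant, which needs neither inverse moments nor moments beyond the second.
For independent samples we also find the exact first-order asymptotics of the gap, whether or not the variance is finite.
\end{abstract}

\section{Introduction}

Consider a model $p(\vv,\vh)$ with observation $\vv$ and latent variable $\vh$, and a proposal $q(\vh)$ with the same support as the posterior.
For $\vh\sim q$, the \emph{likelihood ratio} $X=p(\vv,\vh)/q(\vh)$ is positive and has mean $\mu_X=p(\vv)$.
Variational inference replaces $\log p(\vv)$ by the mean of $Y=\log X$, the \emph{evidence lower bound}.
With $K$ samples one obtains the \emph{importance weighted lower bound} of \citet{burda}, which falls short of the log evidence by the \emph{variational gap}
$$\log p(\vv)-\E\left[\log\frac1K\sum_{j=1}^K\frac{p(\vv,\vh_j)}{q(\vh_j)}\right].$$
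We write $\Delta_K$ for this gap when the samples are independent.

Let $\sigma_X$ and $\sigma_Y$ be the standard deviations of $X$ and $Y$, and let $V=\sigma_X^2/\mu_X^2$ be the relative variance.
By comparing means with medians, \citet{huang} proved that
\begin{equation}\label{eq:hc}
\Delta_1\le\frac{\sigma_X}{\mu_X-\sigma_X}+\sigma_Y\qquad\text{if }\sigma_X<\mu_X.
\end{equation}
This says nothing when $V\ge1$.
Applied to an average of $K$ independent ratios, it involves the variance of the logarithm of that average, and it decays no faster than $K^{-1/2}$.
The true rate is typically $1/K$ \citep{maddison,nowozin}.
More precisely, \citet{domke} showed that $K\Delta_K\to V/2$ if $X$ has a finite moment of order greater than two and the averages eventually have a bounded inverse moment; see \citet{daudel} for an extension to R\'enyi objectives.

Other non-asymptotic upper bounds impose stronger conditions near zero than \eqref{eq:hc} does.
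Those of \citet{liao} and \citet{wenliang} need $X$ to be bounded away from zero, and those of \citet{struski} and \citet{mazur} need inverse moments.
The closest result to ours is due to \citet{sason}.
In the present notation, he found the maximum of $\Delta_1$ given $V$ and $\E[\mu_X/X]$, and showed that a two-valued likelihood ratio attains it.\footnote{For the difference between the arithmetic and geometric means, as opposed to their ratio, exact bounds involving $\Var\sqrt X$ were found by \citet{pinelis}.}
On the qualitative side, \citet{mattei} proved that negative dependence among the samples, in the sense of the supermodular order, reduces the gap.
They also pointed out that $V$ alone cannot control it.

We find the best possible bound on the gap in terms of the two quantities $V$ and $\sigma_Y$ that enter \eqref{eq:hc}, for all their values and for every $K$ (Proposition~\ref{prop:main}).
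The same argument extends Sason's bound on the gap from one sample to any number of samples.
We then derive a closed-form bound with leading term $V/(2K)$ (Proposition~\ref{prop:closed}).
Finally, we give an asymptotic equivalent of $\Delta_K$ that is valid as soon as the gap is finite for some $K$ (Proposition~\ref{prop:asym}).
It removes both moment assumptions from the theorem of Domke and Sheldon, and it covers ratios of infinite variance.

\section{Bounding the gap via two-point distributions}

The gap is invariant under scaling, so we work with $W=X/\mu_X$.
Throughout, $W$ is a positive, nonconstant random variable with mean one.
Its variance is $V$, the standard deviation of $\log W$ is $s=\sigma_Y$, and
$$\Delta_K(W)=-\E\left[\log\frac{W_1+\dots+W_K}{K}\right]\in[0,\infty]$$
for independent copies $W_j$ of $W$.
We put $\ell(x)=x-1-\log x\ge0$, so that $\Delta_1(W)=\E[\ell(W)]$.

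The Cauchy--Schwarz inequality already improves on \eqref{eq:hc}.
If $V$ and $s$ are finite, then $\E[W\log W]\ge0$ gives
\begin{equation}\label{eq:product}
\Delta_1(W)\le\Delta_1(W)+\E[W\log W]=\Cov(W,\log W)\le s\sqrt V.
\end{equation}
When $V<1$, this is smaller than the second term of \eqref{eq:hc} alone.
But it is never attained, and it does not show the effect of averaging.

To do better, fix $V\in(0,\infty)$ and consider the nonnegative two-point distributions with mean one and variance $V$.
They are indexed by their lower atom $a\in[0,1)$:
\begin{equation}\label{eq:twopoint}
b=1+\frac{V}{1-a},\qquad \beta=\frac{1-a}{b-a},\qquad \sP(T_a=b)=\beta,\qquad \sP(T_a=a)=1-\beta.
\end{equation}
Note that $b$ increases with $a$.
For $a>0$, the standard deviation of $\log T_a$ is
\begin{equation}\label{eq:sa}
S(a)=\sqrt V\,\frac{\log b-\log a}{b-a}=\sqrt V\int_0^1\frac{dt}{(1-t)a+tb},
\end{equation}
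which decreases continuously and strictly from $\infty$ to $0$ on $(0,1)$.
Since $1-\beta=V/(V+(1-a)^2)$, we also have
\begin{equation}\label{eq:gapa}
\frac{V}{1+V}\,\ell(a)\le\Delta_1(T_a)\le-\log a.
\end{equation}
Hence the continuous function $a\mapsto\Delta_1(T_a)$ takes every value in $(0,\infty)$.

We need two comparisons.
Both use the classical interpolation method for Chebyshev systems \citep{karlin}, and the first is a standard fact about the $3$-convex order \citep{denuit}.
We include the proofs.

\begin{proposition}\label{prop:order}
Let $0\le a<a'<1$, and let $h\in C^2[a,\infty)$ have a nonincreasing second derivative.
Then $\E[h(T_{a'})]\le\E[h(T_a)]$.
The inequality is strict if $h''$ is strictly decreasing.
\end{proposition}

\begin{proof}
The atoms satisfy $a<a'<b<b'$.
Let $P$ be the polynomial of degree at most two that agrees with $h$ at $a,a',b$.
In terms of divided differences,
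$$h(b')-P(b')=(b'-a')(b'-b)\big(h[b',a',b]-h[a,a',b]\big).$$
This is at most zero, and negative in the strict case, because $h[x_0,x_1,x_2]$ is the integral of $h''(t_0x_0+t_1x_1+t_2x_2)$ over the simplex.
As $T_a$ and $T_{a'}$ share their first two moments,
$\E[h(T_{a'})]\le\E[P(T_{a'})]=\E[P(T_a)]=\E[h(T_a)]$.
\end{proof}

\begin{proposition}\label{prop:compare}
Suppose that $V$ and $\Delta_1(W)$ are finite, and choose $a\in(0,1)$ with $\Delta_1(T_a)=\Delta_1(W)$.
Let $f\in C^4(0,\infty)$ be such that $g(x)=xf'(x)$ satisfies $g'''>0$.
Then
$$\E[f(T_a)]\le\E[f(W)]\le\infty,$$
and the first inequality is strict unless $W$ has the law of $T_a$.
\end{proposition}

\begin{proof}
Take the linear interpolant of $g$ at $a$ and $b$, and add a multiple of $(x-a)(x-b)$ so that the resulting polynomial $Q$ satisfies
$$\int_a^b\frac{g(t)-Q(t)}{t}\,dt=0.$$
Then $g-Q$ vanishes at $a$, at $b$, and at some $\xi\in(a,b)$.
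By the error formula for quadratic interpolation, $g(x)-Q(x)$ has the sign of $(x-a)(x-\xi)(x-b)$.
Therefore
$$R(x)=\int_a^x\frac{g(t)-Q(t)}{t}\,dt$$
is strictly decreasing on $(0,a)$ and $(\xi,b)$, and strictly increasing on $(a,\xi)$ and $(b,\infty)$.
Since $R(a)=R(b)=0$, it is positive outside $\{a,b\}$.

Now $(f-R)'(x)=Q(x)/x$, so $f-R$ is a linear combination of $1$, $\log x$, $x$ and $x^2$.
Each of these has the same finite expectation under $W$ as under $T_a$.
Hence $\E[f(W)]-\E[f(T_a)]=\E[R(W)]\ge0$.
Equality forces $W\in\{a,b\}$ almost surely, and then $\E[W]=1$ determines the law.
\end{proof}

The hypothesis holds for the three functions
\begin{equation}\label{eq:three}
f(x)=(\log x)^2,\qquad f(x)=\log(c+x)\quad(c>0),\qquad f(x)=1/x,
\end{equation}
for which $g'''(x)$ equals $4/x^3$, $6c/(c+x)^4$ and $6/x^4$, respectively.

We can now describe the worst case.
Given $V,s\in(0,\infty)$, equations \eqref{eq:twopoint} and \eqref{eq:sa} show that there is exactly one pair $0<a<1<b$ with
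\begin{equation}\label{eq:ab}
(1-a)(b-1)=V,\qquad\frac{b-a}{\log b-\log a}=\frac{\sqrt V}{s}.
\end{equation}
Write $T^{V,s}$ for the corresponding variable $T_a$.
Its gap is
\begin{equation}\label{eq:Gamma}
\Gamma_K(V,s):=-\sum_{k=0}^K\binom Kk\beta^k(1-\beta)^{K-k}\log\Big(a+\frac kK(b-a)\Big),\qquad\beta=\frac{1-a}{b-a}.
\end{equation}
We call $W_1,\dots,W_K$ \emph{negatively dependent} if
$$\sP(W_1\le x_1,\dots,W_K\le x_K)\le\prod_{j=1}^K\sP(W_j\le x_j)\qquad\text{for all }x_1,\dots,x_K.$$
Independent variables qualify, as do negatively associated ones.\footnote{The condition is known as negative lower orthant dependence. It is stronger than nonpositive correlation. Under arbitrary dependence, one can still apply the case $K=1$ to the average itself.}

\begin{proposition}[Main result]\label{prop:main}
If $V$ and $s$ are finite, then for every $K\ge1$,
$$\Delta_K(W)\le\Gamma_K(V,s),$$
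with equality if and only if $W$ has the law of $T^{V,s}$.
The function $\Gamma_K$ is nondecreasing in each argument.

More generally, let $W_1,\dots,W_K$ be positive and negatively dependent, with $\E[W_j]=1$, $\Var(W_j)=V_j$ and $\Var(\log W_j)=s_j^2$, where $V_j,s_j\in(0,\infty)$.
Let $U_1,\dots,U_K$ be independent, with $U_j$ distributed as $T^{V_j,s_j}$.
Then for all positive $\alpha_1,\dots,\alpha_K$ that sum to one,
\begin{equation}\label{eq:general}
-\E\Big[\log\sum_j\alpha_jW_j\Big]\le-\E\Big[\log\sum_j\alpha_jU_j\Big].
\end{equation}
\end{proposition}

The proof passes through the two-point distribution that has the same variance and the same one-sample gap as $W$.
Proposition~\ref{prop:compare} shows that this distribution has a smaller variance of the logarithm than $W$, and also that it gains less from being averaged with anything else.
Lowering its atom $a$ restores the variance of the logarithm and only increases the gap.

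\begin{proof}
\emph{Step 1: one variable.}
Let $a$ solve $S(a)=s$.
We claim that
\begin{equation}\label{eq:shift}
\E[\log(c+W)]\ge\E[\log(c+T_a)]\qquad\text{for every }c\ge0,
\end{equation}
with strict inequality unless $W$ has the law of $T_a$.
Choose $a'$ with $\Delta_1(T_{a'})=\Delta_1(W)$.
If $W$ has the law of $T_{a'}$, then $S(a')=s$, so $a'=a$ and we are done.
Otherwise, apply Proposition~\ref{prop:compare} to $(\log x)^2$.
Since $\log W$ and $\log T_{a'}$ have the same mean, it gives $s>S(a')$, and so $a<a'$.
Then
$$\E[\log(c+W)]\ge\E[\log(c+T_{a'})]>\E[\log(c+T_a)].$$
The first inequality is Proposition~\ref{prop:compare} if $c>0$, and is an equality by the choice of $a'$ if $c=0$.
The second is Proposition~\ref{prop:order} for $h(x)=-\log(c+x)$.

\emph{Step 2: independent variables.}
Take all the $W_j$ and $U_j$ independent, and replace $W_j$ by $U_j$ one index at a time.
Conditionally on the other summands, the logarithm of the sum is $\log\alpha_j+\log(c+W_j)$ for some $c\ge0$.
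By \eqref{eq:shift}, the replacement cannot increase its expectation, and it strictly decreases it unless $W_j$ has the law of $U_j$.
All these expectations are finite, because $\sum_j\alpha_j\log x_j\le\log\sum_j\alpha_jx_j\le\sum_j\alpha_jx_j$.
This proves \eqref{eq:general} for independent variables, and hence the bound on $\Delta_K(W)$ with its equality case.

\emph{Step 3: negatively dependent variables.}
Frullani's integral gives
$$\ell(x)=\int_0^\infty e^{-t}\big(e^{-t(x-1)}-1+t(x-1)\big)\frac{dt}{t},$$
and the integrand is nonnegative.
By Tonelli's theorem, every positive $Z$ with mean one satisfies
\begin{equation}\label{eq:frullani}
-\E[\log Z]=\E[\ell(Z)]=\int_0^\infty\big(\E[e^{-tZ}]-e^{-t}\big)\frac{dt}{t}.
\end{equation}
Integrating the definition of negative dependence against $\prod_jt\alpha_je^{-t\alpha_jx_j}\,dx_j$ over $(0,\infty)^K$ yields
$\E[e^{-t\sum_j\alpha_jW_j}]\le\prod_j\E[e^{-t\alpha_jW_j}]$.
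By \eqref{eq:frullani}, the gap is at most that of independent variables with the same marginals, and Step~2 applies.
(This step is a variant of the comparison of \citealp{mattei}.)

\emph{Step 4: monotonicity.}
Increasing $s$ lowers $a$, which increases $\Gamma_K$ by Proposition~\ref{prop:order} and the replacement argument.
Next let $V<V'$.
For large $n$, let $Z_n$ equal $n$ with probability $(V'-V)/n^2$, and be drawn from the law of $T^{V,s}$ otherwise.
Then $\E[Z_n]\to1$, $\Var(Z_n)\to V'$ and $\Var(\log Z_n)\to s^2$.
Also $\Delta_K(Z_n/\E[Z_n])\to\Gamma_K(V,s)$, since the event that one of $K$ copies equals $n$ contributes $O(n^{-2}\log n)$.
The function $\Gamma_K$ is continuous, because \eqref{eq:sa} is continuous in $(a,V)$ and strictly monotone in $a$.
Applying Step~2 to $Z_n/\E[Z_n]$ and letting $n\to\infty$ gives $\Gamma_K(V,s)\le\Gamma_K(V',s)$.
\end{proof}

For example, $V=1/4$ and $s=\frac12\log3$ give $(a,b)=(\frac12,\frac32)$.
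The largest possible one-sample gap is then $\frac12\log\frac43\approx0.144$, whereas \eqref{eq:product} gives $0.275$ and \eqref{eq:hc} gives $1.549$.

The same proof works with an inverse moment in place of $s$.
Suppose that $V$ and $\chi=\E[1/W]-1$ are finite.
The quantity $\E[1/T_a]-1=V/(ab)$ decreases strictly from $\infty$ to $0$, just as $S(a)$ does.
Using the third function of \eqref{eq:three} instead of the first in Step~1, we obtain the attained bound
$$\Delta_K(W)\le\Delta_K(T_a),\qquad\text{where }(1-a)(b-1)=V\text{ and }ab=V/\chi.$$
The case $K=1$ of this last bound is the result of \citet{sason}.

\section{Bounding the gap via binomial moments}

The sum \eqref{eq:Gamma} is easy to evaluate, but its dependence on $K$ is not transparent.
The next bound separates the roles of the two inputs.
The variance sets the rate, while the information about $\log W$ is forgotten geometrically fast.

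\begin{proposition}\label{prop:closed}
If $V$ and $\Delta_1(W)$ are finite, then for every $K\ge1$,
$$\Delta_K(W)\le\frac{V}{2K}+\frac{5V(1+V)}{K^2}+\Big(\frac{V}{1+V}\Big)^{K-1}\Delta_1(W).$$
\end{proposition}

We reduce to a two-point distribution and then move its lower atom to zero, after removing the singularity of $\ell$ there.
What remains is a binomial expectation.
To estimate it, we use the convexity of $1/x$ in the form
\begin{equation}\label{eq:ell}
\ell(x)=(x-1)^2\int_0^1\frac{t\,dt}{1-t+tx}\le(x-1)^2\Big(\frac16+\frac1{3x}\Big).
\end{equation}
An integrated version of this inequality appears in \citet[Proposition~2]{sason}.

\begin{proof}
Put $\kappa=V/(1+V)$ and $\lambda=K(1-\kappa)$.
Choose $a$ with $\Delta_1(T_a)=\Delta_1(W)$.
Proposition~\ref{prop:compare} for $\log(c+x)$ and the replacement argument give $\Delta_K(W)\le\Delta_K(T_a)$.

Let $h$ equal $\ell$ on $[a,\infty)$, and the second-order Taylor polynomial of $\ell$ at $a$ on $[0,a]$.
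Then $h''(x)=\max(x,a)^{-2}$ is nonincreasing, $h\le\ell$ on $(0,\infty)$, and $h(0)=\ell(a)+\frac32-a$.
An average of copies of $T_a$ is at least $a$, so $\Delta_K(T_a)$ is the expectation of $h$ at that average.
By Proposition~\ref{prop:order} for $x\mapsto h((c+x)/K)$, replacing each copy of $T_a$ by a copy of $T_0$ cannot decrease this expectation.
The average of $K$ copies of $T_0$ is $N/\lambda$, where $N\sim\Bin(K,1-\kappa)$.
Thus
\begin{equation}\label{eq:binom}
\Delta_K(W)\le\E[h(N/\lambda)]\le\kappa^K\ell(a)+\tfrac32\kappa^K+\E[\ell(N/\lambda);N\ge1].
\end{equation}
By \eqref{eq:gapa}, the first term on the right is at most $\kappa^{K-1}\Delta_1(W)$.

Define $F(0)=-\frac32$ and $F(n)=\frac n{6\lambda}+\frac16-\frac\lambda{3n}$ for $n\ge1$.
By \eqref{eq:ell}, the other two terms of \eqref{eq:binom} add up to at most
\begin{equation}\label{eq:stein}
\E[(N/\lambda-1)F(N)]=\kappa\,\E[F(N'+1)-F(N')],\qquad N'\sim\Bin(K-1,1-\kappa).
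\end{equation}
To see the equality, write $N-\lambda$ as a sum of $K$ centered Bernoulli variables and, for each of them, condition on the others.
The increment $F(n+1)-F(n)$ equals $\frac1{6\lambda}+\frac53-\frac\lambda3$ for $n=0$, and $\frac1{6\lambda}+\frac{\lambda}{3n(n+1)}$ for $n\ge1$.
In the latter case,
$$\frac1{n(n+1)}\le\frac1{(n+1)(n+2)}+\frac8{(n+1)(n+2)(n+3)}.$$
Shifting the index in the binomial sum gives, for $j\ge1$,
$$\E\left[\frac1{(N'+1)\cdots(N'+j)}\right]=\frac{\sP\big(\Bin(K-1+j,1-\kappa)\ge j\big)}{K(K+1)\cdots(K+j-1)(1-\kappa)^j}\le\lambda^{-j}.$$
Moreover, $\sP(N'=0)=\kappa^{K-1}\le\lambda^{-2}$, because $1\ge(1-\kappa)\sum_{i=0}^{K-1}\kappa^i\ge\lambda\kappa^{(K-1)/2}$ by the AM--GM inequality.
Hence \eqref{eq:stein} is at most
\[
\kappa\left(\frac1{6\lambda}+\frac\lambda3\Big(\frac1{\lambda^2}+\frac8{\lambda^3}\Big)+\frac5{3\lambda^2}\right)
=\frac{\kappa}{2\lambda}+\frac{13\kappa}{3\lambda^2}
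=\frac V{2K}+\frac{13V(1+V)}{3K^2}.\qedhere
\]
\end{proof}

The coefficient of $\Delta_1(W)$ cannot be lowered for any $V$ and $K$.
Indeed, as $a\to0$ we have $\Delta_K(T_a)\sim\kappa^K\log(1/a)$ and $\Delta_1(T_a)\sim\kappa\log(1/a)$.
The leading term $V/(2K)$ is also optimal, as the next section shows.

\section{Bounding the gap via the Laplace transform}

Likelihood ratios often have infinite variance \citep{mattei}.
In that case Proposition~\ref{prop:main} still applies after truncation.
If $s<\infty$, $M\ge1$ and $Z=\min(W,M)$, then $Z\le W$, and $\log Z$ is a $1$-Lipschitz function of $\log W$.
Hence $\Var(\log Z)\le s^2$ and
$$\Delta_K(W)\le-\log\E[Z]+\Gamma_K\big(\Var(Z)/\E[Z]^2,\,s\big).$$
For large $K$ we can say more: to first order, the gap equals an expectation over a single sample.
Here neither $V$ nor $s$ has to be finite.

\begin{proposition}\label{prop:asym}
Let $\Lambda_K=-K\,\E\big[\log\big(1+\frac{W-1}K\big)\big]$.
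Then $\Delta_K(W)\ge\Lambda_K$ for every $K$.
If $\Delta_m(W)<\infty$ for some $m$, then as $K\to\infty$,
$$\frac{\Delta_K(W)}{\Lambda_K}\to1\qquad\text{and}\qquad K\Delta_K(W)\to\frac V2\in(0,\infty].$$
If in addition $\sP(W>x)\sim Cx^{-\gamma}$ as $x\to\infty$, with $C>0$ and $1<\gamma<2$, then
$$\Delta_K(W)\sim\frac{\pi C}{\sin(\pi(\gamma-1))}\,K^{1-\gamma}.$$
\end{proposition}

The finiteness of some $\Delta_m(W)$ is clearly necessary for $\Delta_K(W)/\Lambda_K\to1$.
The proof uses \eqref{eq:frullani}, a familiar device for logarithms of independent sums \citep[see][]{merhav}.
It expresses the gap through a $K$th power, and $\Lambda_K$ is the linear term in the expansion of that power.

\begin{proof}
Let $\psi(t)=\E[e^{-tW}]$ and $\varepsilon(t)=e^t\psi(t)-1$, which is nonnegative by Jensen's inequality.
For real $r\ge1$, let $I(r)=\E[\ell(1+(W-1)/r)]$, so that $\Lambda_K=KI(K)$.
Rescaling $t$ in \eqref{eq:frullani} gives
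\begin{equation}\label{eq:laplace}
\Delta_K(W)=\int_0^\infty e^{-Kt}\big((1+\varepsilon(t))^K-1\big)\frac{dt}t,\qquad
I(r)=\int_0^\infty e^{-rt}\varepsilon(t)\frac{dt}t.
\end{equation}
The lower bound follows from $(1+\varepsilon)^K-1\ge K\varepsilon$.

For $r>1$ the quantity $I(r)$ is finite, and the identity in \eqref{eq:ell} gives
$$r^2I(r)=\E\left[(W-1)^2\int_0^1\frac{t\,dt}{1+t(W-1)/r}\right].$$
We draw two conclusions.
First, $K\Lambda_K=K^2I(K)\to V/2$, by dominated convergence if $V<\infty$ and by Fatou's lemma otherwise.
Second, since $1+z/r\ge(1-1/r)(1+z/K)$ for $z\ge-1$ and $1<r\le K$,
\begin{equation}\label{eq:ratio}
I(r)\le\frac{K^2}{r(r-1)}\,I(K)\qquad(1<r\le K).
\end{equation}

Fix $\eta\in(0,1)$.
Since $\E[W]=1$, we have $\varepsilon(t)=o(t)$ as $t\to0$, so there is $\tau>0$ with $\varepsilon(t)\le\eta t$ on $[0,\tau]$.
On that interval, $(1+\varepsilon(t))^K-1\le K\varepsilon(t)e^{K\eta t}$.
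Splitting the first integral of \eqref{eq:laplace} at $\tau$, we get for large $K$
$$\Delta_K(W)\le KI\big((1-\eta)K\big)+\psi(\tau)^{K-m}\int_\tau^\infty\psi(t)^m\frac{dt}t.$$
The last integral is at most $\Delta_m(W)+\int_\tau^\infty e^{-mt}\,dt/t<\infty$, and $\psi(\tau)<1$.
The second term is therefore exponentially small, and so it is $o(\Lambda_K)$ by the first conclusion above.
Now \eqref{eq:ratio} gives $\limsup_K\Delta_K(W)/\Lambda_K\le(1-\eta)^{-2}$.
Letting $\eta\to0$ proves both limits.

For the last claim, the event $W\le1$ contributes $O(K^{-2})$ to $I(K)$, and its complement contributes
$$\int_0^\infty\frac z{1+z}\,\sP(W>1+Kz)\,dz.$$
The function $K^\gamma\,\sP(W>1+Kz)$ tends to $Cz^{-\gamma}$ and is bounded by a constant multiple of $z^{-\gamma}$.
By dominated convergence,
$K^\gamma I(K)\to C\int_0^\infty z^{1-\gamma}(1+z)^{-1}dz=\pi C/\sin(\pi(\gamma-1))$.
\end{proof}

We close by returning to the variational problem.
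The following statement combines Proposition~\ref{prop:main}, Proposition~\ref{prop:closed} and \eqref{eq:product} applied to $T^{V,s}$, the inequality $\Gamma_K\le\Gamma_1$ (concavity of $\log$), and Proposition~\ref{prop:asym}.

\begin{corollary}
Let $X_1,\dots,X_K$ be independent or negatively dependent copies of a positive, nonconstant, unbiased estimator $X$ of $p(\vv)$.
Suppose that $X$ and $Y=\log X$ have finite standard deviations $\sigma_X$ and $\sigma_Y$, and put $V=\sigma_X^2/p(\vv)^2$.
Then
\begin{align*}
\log p(\vv)-\E\Big[\log\frac1K\sum_{j=1}^KX_j\Big]
&\le\Gamma_K(V,\sigma_Y)\\
&\le\min\left\{\frac{\sigma_X\sigma_Y}{p(\vv)},\ \frac V{2K}+\frac{5V(1+V)}{K^2}+\Big(\frac V{1+V}\Big)^{K-1}\frac{\sigma_X\sigma_Y}{p(\vv)}\right\}.
\end{align*}
The first bound is attained for every value of $p(\vv)$, $\sigma_X$, $\sigma_Y$ and $K$, so no smaller function of these quantities bounds the gap.
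For independent copies, the ratio of either bound to the true gap tends to one as $K\to\infty$.
\end{corollary}

\end{document}
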